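# A short proof of the Fenchel–Moreau theorem for convex operators from the real line into measurable functions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [4], Koshi, Lai and Komuro, following work of Zowe [7], studied convex operators $F$ from $\mathbb R$ into the measurable functions with values in $\mathbb R\cup\{+\infty\}$. The underlying measure is finite, and at least one value of $F$ is assumed finite almost everywhere. Their main result is that $F$ is represented by a family of convex functions $f(\cdot,t)$, and that $F^{**}=F$ at a point exactly when almost all of these functions are lower semi-continuous there. The point may be a number or a measurable function ([4], Lemma 9 and Theorems 2 and 3). Their argument uses two extension lemmas, a division of the measure space into four parts, and two boundary functions constructed by lattice operations.

Komuro [3] later took up the representation problem in higher dimensions for finite-valued operators on a convex set. Fenchel–Moreau theorems for more general domains were obtained in [1] and [2] by means of separation theory in modules of measurable functions. When a normal integrand is given, Rockafellar's theory [5] describes its conjugate.

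This note proves the main result of [4], under the same hypotheses, without any of these tools. The representation is a single formula: truncate the binary expansion of $x$ and take an upper limit, except at countably many $x$. The biconjugate is computed from the rational slopes and one further slope, $F(1)-F(0)$, after a translation making $F(0)$ finite. Both steps come from passing to the limit in the convexity inequality. Apart from elementary facts, we quote only the scalar Fenchel–Moreau theorem.

The idea of adding countably many exceptional points to a dense set comes from [4]. We count them by the familiar disjointness argument used for the atoms of a measure. The use of a countable family of measurable functions that is dense in each effective domain goes back to [5].

At the end we discuss the Fenchel theorem of [4] (Theorem 4 there), which the main proof does not use. Its assertion about existence of solutions is false. We give counterexamples, and prove the equality of the optimal values for lower semi-continuous data.

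## 2. Preliminary lemmas

A function $\varphi:E\to\mathbb R\cup\{+\infty\}$, where $E\subset\mathbb R$, is *convex on $E$* if

$$\varphi(w)\le(1-\lambda)\varphi(u)+\lambda\varphi(v)$$

whenever $u,v,w\in E$, $0<\lambda<1$ and $w=(1-\lambda)u+\lambda v$. Its domain $\operatorname{dom}\varphi$ is the set where it is finite. Below, "between" allows the endpoints.

LEMMA 1. *Let $\varphi$ be convex on $E$. Let $u_n,v_n,w_n\in E$ converge to real numbers $u$, $v$ and $w=(1-\lambda)u+\lambda v$, where $u\ne v$ and $w_n$ lies between $u_n$ and $v_n$ for large $n$. Then*

$$\limsup\varphi(w_n)\le(1-\lambda)p+\lambda q$$

*for all real numbers $p>\limsup\varphi(u_n)$ and $q>\limsup\varphi(v_n)$.*

PROOF. For large $n$ we have $w_n=(1-\lambda_n)u_n+\lambda_nv_n$ with $0\le\lambda_n\le1$, and $\varphi(w_n)\le(1-\lambda_n)p+\lambda_nq$. Moreover $\lambda_n\to\lambda$. ∎

Taking $u_n=a$, $v_n=x$ and $\lambda=1$, we obtain for $a\in\operatorname{dom}\varphi$ and $x\in E$ that

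$$\limsup\varphi(w_n)\le\varphi(x)\quad\text{if } w_n\in E \text{ lies between } a \text{ and } x \text{ and } w_n\to x.\tag{1}$$

This is trivial when $x=a$ or $\varphi(x)=+\infty$.

For a function $\varphi$ on $\mathbb R$, put $\varphi^*(s)=\sup_{x\in\mathbb R}(sx-\varphi(x))$.

LEMMA 2. *Let $\varphi$ be convex on $\mathbb R$, and let $E$ be a dense subset of $\mathbb R$ that meets $\operatorname{dom}\varphi$. Then*

$$\varphi^*(s)=\sup_{x\in E}\,(sx-\varphi(x))\qquad(s\in\mathbb R).$$

PROOF. Fix $a\in E\cap\operatorname{dom}\varphi$. Any real $x$ is a limit of points $w_n\in E$ between $a$ and $x$. By (1), $sx-\varphi(x)\le\liminf(sw_n-\varphi(w_n))$. ∎

Let $(\Omega,\mu)$ be a finite measure space. As in [4], $S(\Omega)$ and $P(\Omega)$ denote the measurable functions with values in $\mathbb R$ and in $\mathbb R\cup\{+\infty\}$ respectively, modulo equality a.e. A map $F:\mathbb R\to P(\Omega)$ is a *convex operator* if each convexity inequality holds a.e., the null set being allowed to depend on the inequality. We call $F$ *proper* if $F(\alpha_0)\in S(\Omega)$ for some $\alpha_0\in\mathbb R$.

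A *representation* of $F$ is a function $f:\mathbb R\times\Omega\to\mathbb R\cup\{+\infty\}$ such that $f_t=f(\cdot,t)$ is convex for almost all $t$, and $f(x,\cdot)$ is a measurable version of $F(x)$ for every $x$.

LEMMA 3. *Every proper convex operator $F:\mathbb R\to P(\Omega)$ has a representation.*

PROOF. By translation we may take $\alpha_0=0$. Choose a version $F_x:\Omega\to\mathbb R\cup\{+\infty\}$ of each $F(x)$, with $F_0$ finite everywhere. For any countable $E\subset\mathbb R$, the function $z\mapsto F_z(t)$ is convex on $E$ for almost all $t$, since only countably many inequalities are involved.

The numbers $[x]_n=\operatorname{sgn}(x)\,2^{-n}\lfloor2^n|x|\rfloor$ are rational, lie between $0$ and $x$, and tend to $x$. Put

$$L_x(t)=\limsup_{n}F_{[x]_n}(t),\qquad N_x=\{t\,;\,L_x(t)\ne F_x(t)\}.$$

We claim that $\mu(N_x\cap N_y)=0$ if $0<x<y$ or $y<x<0$. Take any $t$ for which $z\mapsto F_z(t)$ is convex on $\mathbb Q\cup\{x,y\}$. By (1),

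$$L_x(t)\le F_x(t),\qquad L_y(t)\le F_y(t).$$

If $t\in N_y$, it follows that $L_y(t)<+\infty$. Lemma 1, with $u_n=[x]_n$, $w_n=x$, $v_n=[y]_n$ and $\lambda=0$, then gives $F_x(t)\le L_x(t)$. Hence $t\notin N_x$, which proves the claim.

A finite measure space cannot contain uncountably many almost disjoint sets of positive measure. Therefore

$$D=\mathbb Q\cup\{x\,;\,\mu(N_x)>0\}$$

is countable, and $z\mapsto F_z(t)$ is convex on $D$ for all $t$ outside a null set. Put $f=0$ for $t$ in that null set, and for all other $t$ define

$$f(x,t)=\limsup_nF_{x_n}(t),\qquad x_n=\begin{cases}x&\text{if }x\in D,\\ [x]_n&\text{if }x\notin D.\end{cases}\tag{2}$$

By the choice of $D$, each $f(x,\cdot)$ is a measurable version of $F(x)$.

Let $w=(1-\lambda)u+\lambda v$ with $u\ne v$ and $0<\lambda<1$. Lemma 1, applied to the sequences in (2), gives

$$f(w,t)\le(1-\lambda)p+\lambda q\quad\text{for all real } p>f(u,t),\ q>f(v,t).$$

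If $f(v,t)=-\infty$, then $v\neq0$, and taking $u=0$ and $w$ rational yields $F_w(t)=-\infty$, which is impossible. So $f_t$ takes its values in $\mathbb R\cup\{+\infty\}$, and the last inequality says that it is convex. ∎

## 3. Duality theorems

We use the scalar Fenchel–Moreau theorem in the following form ([6], Section 7 and Theorem 12.2). *If $\varphi$ is convex on $\mathbb R$ with nonempty domain, then so is $\varphi^*$, and*

$$\varphi^{**}(x)=\min\Big\{\varphi(x),\ \liminf_{y\to x}\varphi(y)\Big\}.\tag{3}$$

Let $\bigvee$ and $\bigwedge$ denote supremum and infimum in the a.e. order of extended real-valued measurable functions. For $T,X\in S(\Omega)$, the conjugate and biconjugate of $F$ are

$$F^*(T)=\bigvee_{x\in\mathbb R}(xT-F(x)),\qquad F^{**}(X)=\bigvee_{T\in S(\Omega)}(XT-F^*(T)).$$

Real numbers are regarded as constant functions. The following observation is immediate from the definition of $\bigvee$.

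(∗) If a function majorizes each member of a family of measurable functions a.e., and is the pointwise supremum of a countable subfamily, then it is the supremum $\bigvee$ of the whole family.

THEOREM 1. *Let $F:\mathbb R\to P(\Omega)$ be a proper convex operator and let $f$ be any representation of $F$. For all $T,X\in S(\Omega)$,*

$$F^*(T)(t)=f_t^*(T(t)),\qquad F^{**}(X)(t)=f_t^{**}(X(t))\qquad\text{a.e.}$$

PROOF. Replacing $F(x)$ by $F(x+\alpha_0)$ changes $F^*(T)$ into $F^*(T)-\alpha_0T$ and $F^{**}(X)$ into $F^{**}(X+\alpha_0)$, and likewise for $f_t$. So, after discarding a null set, we may assume that every $f_t$ is convex and finite at $0$.

The number $f_t^*(T(t))$ majorizes $xT(t)-f(x,t)$ for every real $x$. By Lemma 2 it is the supremum of these quantities over $x\in\mathbb Q$. Now (∗) gives the first formula.

Define $T_0\in S(\Omega)$ by $T_0(t)=f(1,t)-f(0,t)$ where this is finite, and $T_0(t)=0$ elsewhere. We claim that $\mathbb Q\cup\{T_0(t)\}$ meets $\operatorname{dom}f_t^*$ for every $t$.

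This domain is a nonempty interval. If it contains no rational number, it is a single point $s$, and $f_t^{**}$ is a finite affine function of slope $s$. By (3), the interval $\operatorname{dom}f_t$ is then dense, so it is all of $\mathbb R$. Thus $f_t$ is continuous, $f_t=f_t^{**}$, and $s=T_0(t)$. This proves the claim.

Lemma 2, applied to $f_t^*$, now gives

$$f_t^{**}(X(t))=\sup_{T\in\mathbb Q\cup\{T_0\}}\big(X(t)T(t)-f_t^*(T(t))\big).$$

The left side majorizes the expression in parentheses for every $T\in S(\Omega)$. The first formula and (∗) therefore give the second. ∎

The main result of [4] follows at once.

THEOREM 2. *Let $F:\mathbb R\to P(\Omega)$ be a proper convex operator. Then $F$ has a representation, and every representation $f$ has the following properties.*

(a) *For $\zeta\in\mathbb R$, we have $F^{**}(\zeta)=F(\zeta)$ if and only if $f_t$ is lower semi-continuous at $\zeta$ for almost all $t$.*

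(b) *For $X\in S(\Omega)$, we have $F^{**}(X)(t)=f(X(t),t)$ a.e. if and only if $f_t$ is lower semi-continuous at $X(t)$ for almost all $t$.*

PROOF. Existence is Lemma 3. By (3), $f_t^{**}(x)=f_t(x)$ exactly when $f_t$ is lower semi-continuous at $x$. Hence Theorem 1 gives (b), and (a) is the case of constant $X$. ∎

*Remark concerning Theorem 2.* In [4], $F(X)$ means $f(X(t),t)$ for a *standard* representation $f$. This is one for which almost every $f_t$ is lower semi-continuous outside the set $C$ of those $x$ at which $f_t$ is discontinuous for a set of $t$ of positive measure. Part (b) covers every representation, so it contains Theorem 3 of [4].

Formula (2) itself gives a standard representation. Indeed, let $x\notin D$ and $f_t^{**}(x)<+\infty$. For large $n$, the point $[x]_n$ lies strictly between $0$ and $x$, and hence in the interior of $\operatorname{dom}f_t$, where $f_t=f_t^{**}$. Applying (1) to $f_t^{**}$ gives $f_t(x)\le f_t^{**}(x)$. So $f_t$ is lower semi-continuous off $D$, and the countable set $D\setminus C$ accounts for only a null set of $t$. Moreover, (2) is jointly measurable, because $x\mapsto x_n$ is a Borel map with countable range. Thus $F(X)\in P(\Omega)$.

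*Remark concerning Theorem 1.* The slope $T_0$ cannot be omitted. On $\Omega=[0,1]$ with Lebesgue measure, let $F(x)(t)=xt$. Then $F^{**}=F$, but $F^*(s)=+\infty$ a.e. for every constant $s$. The lower estimate for $F^{**}$ in [4] uses constant slopes only and fails for this operator. Theorem 1 supplies that step.

We turn to the Fenchel theorem. Let $F$ and $-G$ be proper convex operators with representations $f$ and $-g$, and assume that $f_t$ and $-g_t$ are lower semi-continuous on $\mathbb R$ for almost all $t$. By Theorem 2(a), this holds for the standard representations when both operators equal their biconjugates, which is the hypothesis of [4].

Put $F(X)(t)=f(X(t),t)$ and $G(X)(t)=g(X(t),t)$. These functions are measurable by Theorem 1. Define

$$G_*(T)=\bigwedge_{x\in\mathbb R}(xT-G(x))=-(-G)^*(-T),$$

and define $\psi_*$ in the same way for a scalar concave function $\psi$. The two programs of [4] are

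$$\text{(I)}\quad\bigwedge_{X\in S(\Omega)}(F(X)-G(X)),\qquad\qquad\text{(II)}\quad\bigvee_{T\in S(\Omega)}(G_*(T)-F^*(T)).$$

Theorem 4 of [4] states that (I) has a solution if and only if (II) has one, and that the values then agree. Both implications fail whenever $\mu(\Omega)>0$, even for operators independent of $t$.

* Let $F(x)=e^x$ and $G=0$. Then $T=0$ solves (II), but the infimum $0$ in (I) is not attained.
* Let $F(x)=-\sqrt x$ for $x\ge0$ and $+\infty$ otherwise, and let $G(x)=0$ for $x\le0$ and $-\infty$ otherwise. Then $X=0$ solves (I). The objective in (II) is $1/(4T)$ where $T<0$ and $-\infty$ elsewhere, so its supremum $0$ is not attained.

The equality of the values is true, whether or not solutions exist.

THEOREM 3. *Let $F$ and $-G$ be proper convex operators from $\mathbb R$ into $P(\Omega)$, with representations $f$ and $-g$ such that $f_t$ and $-g_t$ are lower semi-continuous for almost all $t$. Then the values of* (I) *and* (II), *which may be infinite, agree a.e.*

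PROOF. Fix $t$ outside a null set, and write $\varphi=f_t$ and $\psi=g_t$. We first check that

$$\inf_{\mathbb R}\,(\varphi-\psi)=\sup_{\mathbb R}\,(\psi_*-\varphi^*).\tag{4}$$

Fenchel's theorem ([6], Theorem 31.1) states that (4) holds when the domains of $\varphi$ and $-\psi$ have a common relative interior point. Otherwise, after a reflection if necessary, these domains lie in $(-\infty,c]$ and $[c,\infty)$ respectively for some real $c$. The left side of (4) is then $\varphi(c)-\psi(c)$. The functions

$$cs-\varphi^*(s)=\inf_{x\le c}\big(\varphi(x)+s(c-x)\big),\qquad \psi_*(s)-cs=\inf_{x\ge c}\big(s(x-c)-\psi(x)\big)$$

are nondecreasing in $s$. By (3), their suprema are $\varphi(c)$ and $-\psi(c)$. Adding them and letting $s\to+\infty$ proves (4).

It remains to identify the two sides of (4) with (I) and (II). If two intervals meet, their intersection contains a rational number or an endpoint of one of them. By Lemma 2 with $s=0$, each extremum in (4) may therefore be taken over $\mathbb Q$ together with the finite endpoints of the two domains involved. This is also true, trivially, when those domains are disjoint.

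These endpoints are measurable in $t$. Indeed, the proof of Theorem 1 provides, for each of the four domains, a countable family of measurable functions whose values at $t$ are dense in $\mathbb R$ and meet that domain. The endpoints are the infimum and supremum of those values that lie in the domain. Replacing infinite endpoints by $0$, we obtain for each side of (4) a countable subfamily of $S(\Omega)$ over which the extremum may be taken for almost all $t$. Theorem 1 and (∗) complete the proof. ∎
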